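# The Worst-Case Number of Experiments for Constraint-based Causal Discovery with Latent Confounders: Exponential without Comparisons across Experiments, Quadratic with Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms such as COmbINE test conditional independences inside each available experiment and merge the results by logical inference. We ask how many experiments this takes when the system is acyclic, latent confounders are allowed, and only $m$ of the variables admit hard manipulations.

It can take exponentially many. We construct models with at most $m^2$ variables and five parents per variable in which one experiment settles whether $X$ causes $Y$, for two variables that cannot be manipulated. Yet every adaptive, randomized strategy needs $\Omega(2^{m/6})$ experiments to answer with probability $2/3$. For methods that test experiments separately, this holds for every faithful parametrization. If faithfulness within each experiment is all that is assumed, it holds for all methods, even given exact distributions.

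Comparing conditional distributions across experiments removes the barrier. Under a faithfulness condition for comparisons, which almost all discrete parametrizations satisfy, a fixed list of $1+m+\binom m2$ experiments determines in the sample limit the independence models of all $2^m$ experiments. Each listed experiment measures all variables and leaves at most two manipulable variables untouched. For methods based on these constraints, the leading term $\binom m2$ is optimal.

## 1. Introduction

A scientist who studies a system over many years hopes that each new experiment narrows down its causal structure. Usually only some variables can be manipulated. In a signaling pathway, for instance, specific inhibitors exist for a few proteins, and relations among the others must be inferred from the way these inhibitors change their dependences.

Triantafillou and Tsamardinos (2014) automated such inferences. Their algorithm, COmbINE, learns the independences of each data set and uses a SAT solver to find the features shared by all semi-Markov causal models that fit them. It is complete for the data sets it is given, and in simulations the undetermined features become fewer as data sets are added. This leaves open how long the process lasts: *how many experiments are needed to learn what experiments can teach?*

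Without latent confounders, and with every variable manipulable, logarithmically many experiments suffice (Eberhardt et al., 2005). We answer the question for acyclic models with arbitrary confounding and an arbitrary set of $m$ manipulable variables. All results are worst-case and concern the sample limit.

| Constraints used | Experiments needed | Can experiments distinguish two given models? |
|---|---|---|
| Independences within each experiment | $2^{\Theta(m)}$ | NP-complete |
| Also comparisons across experiments | between $\binom m2$ and $\binom m2+m+1$ | Polynomial time |

The exponential bound already holds for the question whether one non-manipulable variable causes another. It holds with five parents per variable, the default in the simulations of COmbINE, and when every experiment measures all variables. It is a bound on information, so faster solvers and better rules for choosing experiments cannot avoid it. Under the assumptions of COmbINE, a single underlying mechanism and faithfulness in every experiment, no other use of the data can avoid it either.

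The quadratic bound needs one more assumption: if a conditional distribution is the same whether a conditioning variable is observed or set, then the graph entails this equality. The independences and comparisons of all experiments are then encoded in one Markov equivalence class, which a fixed design recovers.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the exponential bound. Section 5 gives the quadratic design, its optimality, and the complexity results. Section 6 concludes. The longer proofs are in Appendix A.

## 2. Related Work

One line of work counts experiments when all variables can be manipulated. Logarithmic bounds are known for causally sufficient models (Eberhardt et al., 2005) and for linear models with confounders (Hyttinen, Eberhardt and Hoyer, 2013). Kocaoglu et al. (2017) recover a confounded model with $n$ variables and degree $d$ from a number of experiments polynomial in $d$ and $\log n$; see also Addanki et al. (2020). Our design uses their "do-see" test. When every variable is manipulable, it amounts to applying their tests one pair at a time, so the new content of Section 5.2 is the treatment of an arbitrary manipulable set. Eberhardt (2013) shows that confounding can force experiments to be large, whereas we bound their number.

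A second line of work co-analyzes a given collection of experiments. Triantafillou and Tsamardinos (2014) and Hyttinen, Hoyer, Eberhardt and Järvisalo (2013) test each data set separately. Mooij et al. (2020) argue for pooling the data sets. Kocaoglu et al. (2019), Solus (2019) and Zhou et al. (2025) characterize equivalence under a given list of interventions, using comparisons. Zhang et al. (2024) prove exponential lower bounds on the number of independence *tests*. In our setting each experiment reveals all of its independences at no cost.

We borrow several ideas. Splitting a manipulable vertex in two comes from Richardson and Robins (2013); Ansanelli et al. (2024) use it to describe what can be learned when all observed variables are manipulable. Hiding one conjunction from a learner is an argument of Angluin (1988). Our two rails with crossing edges adapt a gadget of Bienstock (1991), and our parity perturbation resembles the counterexamples of Shpitser and Pearl (2006).

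We know of no earlier super-polynomial lower bound on the number of experiments when all variables are measured and any subset of the manipulable variables may be set.

## 3. Mixed Causal Models and Experiments

### 3.1 Semi-Markov causal models

A **semi-Markov causal model (SMCM)** $\mathcal S$ over $V$ is a graph with directed and bi-directed edges and no directed cycle. A pair of vertices may carry an edge of each kind. We write $\mathrm{An}(A)$ for the ancestors of $A$, including $A$ itself, and call $X$ a **cause** of $Y$ if it is an ancestor of $Y$.

The **independence model** of $\mathcal S$ is the set of triples $(\alpha,\beta,Z)$ such that $Z$ m-separates the vertices $\alpha$ and $\beta$. A pair is **separable** if some set separates it. Graphs with the same independence model are **Markov equivalent**.

A set $A$ is **ancestral** if $\mathrm{An}(A)=A$. Its **districts** are the connected components of the bi-directed edges inside $A$. The **closure** $\mathrm{cl}(D)$ of a district consists of $D$ and its parents. The **augmented graph** of $A$ joins two vertices when they lie in the closure of a common district.

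**Proposition 1** (Koster, 2002; Richardson, 2003). *For distinct $\alpha,\beta\notin Z$, the following are equivalent:*

1. *$\alpha$ and $\beta$ are m-connected given $Z$.*
2. *Some walk from $\alpha$ to $\beta$ has all its colliders in $Z$ and all its non-colliders outside $Z$.*
3. *The augmented graph of $\mathrm{An}(\{\alpha,\beta\}\cup Z)$ has a path from $\alpha$ to $\beta$ that avoids $Z$.*

We call a walk as in item 2 **connecting**. It may repeat vertices. Item 3 gives two standard facts.

- **(F1)** If $Z$ separates $\alpha$ and $\beta$, then so do $Z\cap\mathrm{An}(\alpha,\beta)$ and $\mathrm{An}(\alpha,\beta)\setminus\{\alpha,\beta\}$.
- **(F2)** If $Z$ separates $\alpha$ and $\beta$ but $Z\cup\{x\}$ does not, then $x\notin\mathrm{An}(\{\alpha,\beta\}\cup Z)$.

Every SMCM is Markov equivalent to a maximal ancestral graph (MAG). In a MAG, any one set separating the ends of an unshielded triple or a discriminating path decides its collider status. The equivalence criterion of Spirtes and Richardson (1996) therefore gives the following.

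**Proposition 2.** *Two SMCMs are Markov equivalent if they have the same separable pairs and each such pair has a separating set common to both.*

From the separable pairs and their separating sets, the orientation rules of FCI produce the partial ancestral graph (PAG) of the class, and a member MAG can be built from it (Zhang, 2008). Markov equivalence of SMCMs is decidable in polynomial time (Ali et al., 2009; Hu and Evans, 2020).

### 3.2 Experiments and comparisons

A **parametrization** of $\mathcal S$ has an independent latent variable for each bi-directed edge. Each vertex has a positive conditional probability table given its parents and its incident latent variables. All state spaces are finite.

Let $M\subseteq V$ be the **manipulable** variables, $m=|M|$, and $N=V\setminus M$. An **experiment** is a set $J\subseteq M$. Each $u\in J$ is drawn independently from a positive distribution $\mu_u$, the same in all experiments. The manipulated graph $\mathcal S^J$ lacks all edges with an arrowhead in $J$. We write $P^J$ for the resulting distribution over $V$. It determines the distribution under any setting of $J$, over any measured subset.

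A parametrization is **faithful** if, for every $J\subseteq M$, the independences of $P^J$ are exactly those of $\mathcal S^J$.

**Definition 3** (comparison). A comparison is a tuple $(I,J,\beta,Z)$ with $I\subsetneq J\subseteq M$ and $\beta\notin Z$. It **holds** if $P^I(\beta\mid Z)=P^J(\beta\mid Z)$. It is **entailed** by $\mathcal S$ if $Z$ separates $F$ from $\beta$ after a new vertex $F$ with children $J\setminus I$ is added to $\mathcal S^I$. It is a **do-see** comparison if $J\setminus I=\{u\}$ and $u\in Z$.

Entailed comparisons hold, by the Markov property of the pooled data with $F$ indicating the experiment. They include rules 2 and 3 of the do-calculus for manipulations within $M$. A parametrization is **comparison-faithful** if every do-see comparison that holds is entailed.

**Lemma 4.** *Fix $\mathcal S$ and state spaces with at least two values each. Almost all choices of the tables, the latent distributions and the $\mu_u$ are faithful and comparison-faithful.*

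**Proof.** Almost all parameters of a discrete Bayesian network are faithful (Meek, 1995). Applying this to each experiment gives the first claim.

Suppose a do-see comparison is not entailed. Then $u$ and $\beta$ are m-connected given $Z\setminus\{u\}$ in $\mathcal S^I$ with the edges out of $u$ deleted. Choose parameters in which the children of $u$ ignore it and which are faithful to that graph. Then
$$P^J(\beta\mid Z)=P^I(\beta\mid Z\setminus\{u\})\neq P^I(\beta\mid Z).$$
So the comparison is a nontrivial polynomial condition, and it holds only on a null set. ∎

## 4. Testing Experiments Separately

A **strategy** chooses experiments one at a time, using earlier results and random choices, with no limit on computation. We construct models in which one experiment out of exponentially many is informative, and the others give no hint of which one it is.

### 4.1 A family of hard models

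Let $k$ be a power of two. A model is specified by a **secret** $a\in\{0,1\}^k$ and a **type** $\tau\in\{\to,\leftrightarrow\}$, which is the edge from $X$ to $Y$. It contains the chain
$$W\to s\leftrightarrow p_k^{a_k}\leftrightarrow\cdots\leftrightarrow p_0\leftrightarrow z_1^{a_1}\leftrightarrow g_1\leftrightarrow\cdots\leftrightarrow z_k^{a_k}\leftrightarrow r_0\leftrightarrow\cdots\leftrightarrow r_k^{a_k}\leftrightarrow X .$$
The chain makes $W$ an instrument for $X$. Manipulating a vertex on it breaks it. Leaving a vertex with the wrong bit unmanipulated links the chain to $Y$, which spoils the instrument. The rest of the construction ensures that partly correct guesses go unnoticed.

A **collector** for a list $u_1,\dots,u_\ell$ consists of new vertices $c_1,\dots,c_\ell$ with edges $u_i\to c_i$, $c_i\to c_{i+1}$ and $c_i\leftrightarrow c_{i+1}$. Its **head** is $c_\ell$.

**Stages.** For $j=1,\dots,k$, stage $j$ has eight vertices $z_j^b,q_j^b,p_j^b,r_j^b$, where $b\in\{0,1\}$ is the **bit** of the vertex. Within a stage, every vertex of bit 0 is joined to every vertex of bit 1 by a bi-directed **crossing edge**. The manipulable variables are the $z_j^b$, $p_j^b$ and $r_j^b$, so $m=6k$.

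**Core.** Split $\{1,\dots,k\}$ recursively into halves. The **block** of a singleton $\{j\}$ is $\{z_j^0,z_j^1\}$. The block of a longer interval consists of the blocks of its two halves and a collector for their union. If the halves meet between $j$ and $j+1$, the head of this collector is called $g_j$.

The block of the whole interval is the **core**. It has $c=2k^2$ vertices. We list the $z$'s first, and then the collectors by increasing length of interval.

**Rails.** There are two rails, with **levels** $i=1-c,\dots,k+1$. The vertices of level $i$ form two **rungs**, $P_i$ on the first rail and $R_i$ on the second:

- for $i\le0$, $P_i=\{p_i\}$ and $R_i=\{r_i\}$;
- for $1\le i\le k$, $P_i=\{p_i^0,p_i^1\}$ and $R_i=\{r_i^0,r_i^1\}$;
- $P_{k+1}=\{s\}$ and $R_{k+1}=\{X\}$.

Vertices on consecutive levels of the same rail are joined by bi-directed edges. List the rungs as $P_{1-c},R_{1-c},P_{2-c},R_{2-c},\dots$. Each rail vertex has as parents all vertices of the two preceding rungs, where these exist. Each rail vertex except $X$ has one more parent:

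- for $p_i$ and $r_i$ with $i\le0$, the $(i+c)$-th core vertex;
- for $p_j^b$ and $r_j^b$, the vertex $q_j^b$;
- for $s$, a new vertex $W$.

**Hub.** The **spine** is a collector for the list of all core vertices followed by all rail vertices except $X$. Each $q_j^b$ is both a child and a bi-directed neighbor of the spine vertex that collects the last vertex of $R_{j-1}$. A new vertex $Y$ is both a child and a bi-directed neighbor of the head of the spine. The spine and the $q$'s form the **hub**.

**Type and secret.** Add $X\to Y$ or $X\leftrightarrow Y$ according to $\tau$. Call the resulting graph $\mathcal G_\tau$, and call its edges **public**. Put $g_0=p_0$ and $g_k=r_0$. The graph $\mathcal S_{a,\tau}$ is $\mathcal G_\tau$ together with the **secret edges**
$$g_{j-1}\leftrightarrow z_j^{a_j}\leftrightarrow g_j\qquad(j=1,\dots,k).$$
Its **key experiment** is
$$I_a=\{z_j^{1-a_j},\,p_j^{1-a_j},\,r_j^{1-a_j}: j=1,\dots,k\}.$$

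We fix a topological order. It starts with $W$ and continues with the core and rail vertices as listed, each followed immediately by the spine vertex that collects it. The vertices $q_j^0,q_j^1$ come just before $P_j$, and $X,Y$ come last.

There are $12k^2+10k+5\le m^2$ vertices. Each has at most five parents and at most eight bi-directed edges.

### 4.2 The lower bound

The **public district** of a vertex is its district when secret edges are ignored. Lemma 5 shows that secret edges almost never enlarge a closure. Lemmas 6 and 7 translate this into statements about independence models, and Lemma 8 into a statement about distributions.

**Lemma 5.** *Let $A$ be ancestral in $\mathcal S_{a,\tau}^J$, with $Y\notin A$.*

1. *If the district of $s$ contains a hub vertex, so does the public district of $s$.*
2. *If the district of $s$ meets $R_k$ and contains no hub vertex, then $J=I_a$.*
3. *Let $D$ be a district and $D_0$ the public district of its last vertex. Then $\mathrm{cl}(D)=\mathrm{cl}(D_0)$, unless $D$ contains $s$ and $X$ and no hub vertex.*

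**Proof.** See Appendix A. ∎

**Lemma 6.** *In every experiment $J$, the graphs $\mathcal G_\to$ and $\mathcal G_\leftrightarrow$ have the same independence model. If $J\ne I_a$, then $\mathcal S_{a,\to}$ and $\mathcal S_{a,\leftrightarrow}$ have that independence model too.*

**Proof.** See Appendix A. ∎

**Lemma 7.** *Let $\mathcal S'$ be any SMCM with the same independence model as $\mathcal S_{a,\tau}$ in experiment $I_a$. Then $X$ is a cause of $Y$ in $\mathcal S'$ if and only if $\tau$ is $\to$.*

**Proof.** See Appendix A. ∎

**Lemma 8.** *There are distributions $Q^J$, for $J\subseteq M$, over four-valued variables such that every $\mathcal S_{a,\tau}$ has a faithful parametrization with $P^J=Q^J$ for all $J\neq I_a$.*

**Proof.** See Appendix A. ∎

**Theorem 9** (exponentially many experiments are necessary). *Let $m=6k$, with $k$ a power of two. Each $\mathcal S_{a,\tau}$ has at most $m^2$ variables, of which $m$ are manipulable, and at most five parents per variable. In each, the independence model of one experiment determines whether $X$ is a cause of $Y$.*

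*If $(a,\tau)$ is uniformly random, then a strategy that performs at most $T$ experiments answers this question correctly with probability at most*
$$\frac12+\frac{T}{2^{k+1}}$$
*in each of the following settings:*

1. *The parametrizations are arbitrary faithful ones, and the strategy receives the complete independence model of each experiment it performs.*
2. *The parametrizations are the faithful ones of Lemma 8, and the strategy receives the exact distribution of each experiment it performs.*

*In particular, being right with probability $2/3$ on every model requires $T\ge2^{m/6}/3$.*

**Proof.** By Lemma 7, the key experiment determines the answer, and the answer differs between the two types.

Fix the random choices of the strategy. Run it on the independence models of $\mathcal G_\to$ in setting 1, or on the $Q^J$ in setting 2. The sets $I_a$ are distinct, so this run performs the key experiment of at most $T$ secrets. For any other secret, Lemmas 6 and 8 show that the strategy makes this same run on both types. It is therefore right on at most one of them. Averaging over the secrets and the random choices gives the bound. ∎

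Setting 1 covers COmbINE with any rule for selecting experiments and measured variables. Setting 2 shows that a method can do better in the worst case only by assuming more.

## 5. Comparing Experiments

### 5.1 The split graph

**Definition 10** (split graph). The graph $\hat{\mathcal S}$ is obtained from $\mathcal S$ by replacing each $u\in M$ with two **ports**. The source $u^+$ takes the directed edges out of $u$. The sink $u^-$ takes all edges with an arrowhead at $u$. We write $M^+$ for the set of all $u^+$.

**Lemma 11.** *Whether a triple is separated in $\mathcal S^I$, and whether a comparison is entailed by $\mathcal S$, can be decided in polynomial time from m-separation queries to $\hat{\mathcal S}$.*

**Proof.** See Appendix A. ∎

No experiment measures both ports of a variable, so the split graph is never observed directly. We next show that its equivalence class can still be learned.

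### 5.2 A quadratic design

The **pair design** consists of the $1+m+\binom m2$ experiments $M$, $M\setminus\{u\}$ and $M\setminus\{u,v\}$. To a pair of vertices of $\hat{\mathcal S}$, and a set $C\subseteq N$ disjoint from the pair, we attach the following tests. In a test, a port $w^+$ is read as the variable $w$.

| Pair | Test |
|---|---|
| $\alpha,\beta\in N\cup M^+$ | independence of $\alpha$ and $\beta$ given $C\cup(M\setminus\{\alpha,\beta\})$ in experiment $M$ |
| $u^-$ and $\beta\in N\cup M^+$, $\beta\ne u^+$ | the comparison $\big(M\setminus\{u\},\ M,\ \beta,\ C\cup(M\setminus\{\beta\})\big)$ |
| $u^-$ and $v^-$ | the comparison $\big(M\setminus\{u,v\},\ M\setminus\{v\},\ v,\ C\cup(M\setminus\{v\})\big)$, and a second test with $u,v$ exchanged |

All of these comparisons are do-see comparisons.

> **Algorithm 1: LearnSplit**
>
> **input:** data from the pair design, with all variables measured
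> **output:** a PAG over the vertices of $\hat{\mathcal S}$
>
> 1. For each $u\in M$, record $\emptyset$ as a separating set of $u^+$ and $u^-$.
> 2. For every other pair $\alpha,\beta$, search for a set $C$ for which one of its tests holds. If there is one, record $C\cup(M^+\setminus\{\alpha,\beta\})$.
> 3. Join the pairs that have no recorded set.
> 4. Apply the orientation rules of FCI, using the recorded sets.

**Lemma 12.** *The empty set separates $u^+$ and $u^-$ in $\hat{\mathcal S}$. For every other pair $\alpha,\beta$:*

1. *If $\mathcal S$ entails one of its tests for $C$, then $C\cup(M^+\setminus\{\alpha,\beta\})$ separates the pair in $\hat{\mathcal S}$.*
2. *If the pair is separable in $\hat{\mathcal S}$, then $\mathcal S$ entails one of its tests for some $C$.*

**Proof.** See Appendix A. ∎

**Theorem 13** (soundness and completeness of the pair design). *For SMCMs $\mathcal S,\mathcal S'$ over $V$ and any $M\subseteq V$, the following are equivalent:*

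1. *They entail the same independences and comparisons over all $2^m$ experiments.*
2. *They entail the same independences and do-see comparisons within the pair design.*
3. *Their split graphs are Markov equivalent.*

*For a faithful and comparison-faithful parametrization, Algorithm 1 with correct test results returns the PAG of $\hat{\mathcal S}$. This PAG determines the independence model of every experiment over every set of measured variables.*

**Proof.** Statement 1 implies statement 2. Under statement 2, Lemma 12 gives the two split graphs the same separable pairs and common separating sets, so Proposition 2 gives statement 3. Lemma 11 shows that statement 3 implies statement 1.

Under the two faithfulness conditions, a test holds exactly when it is entailed. By Lemma 12, Algorithm 1 then finds the correct adjacencies and valid separating sets, and so returns the correct PAG. The last claim follows from Lemma 11. ∎

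Thus every feature that COmbINE could establish from any collection of experiments on $M$ is shared by all SMCMs that fit the independences and comparisons of the pair design.

By Lemma 4, Theorem 13 applies to almost all parametrizations of the models $\mathcal S_{a,\tau}$. On those same systems, testing separately takes exponentially many experiments, and comparing takes at most quadratically many.

### 5.3 Optimality and computational complexity

**Theorem 14.** *Consider an adaptive strategy that receives the independences entailed in the experiments it performs and the comparisons entailed between them. If it always identifies the equivalence class of Theorem 13, it performs at least $\binom m2$ experiments on some SMCM.*

**Proof.** Let $V=M$ be ordered, and let $\mathcal S$ have all forward directed edges and all bi-directed edges. Let $\mathcal S_{uv}$ lack $u\leftrightarrow v$. The two are inequivalent, since $u^-$ and $v^-$ are separable only in the second split graph.

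Take an ancestral set in experiment $I$. Its unmanipulated vertices form an initial segment of $V\setminus I$, and the last of them has every earlier variable as a parent. The augmented graph therefore does not depend on the bi-directed edges, and the two models have the same independences.

The unmanipulated vertices also form a single district in both models, unless they are exactly $u$ and $v$. Hence a comparison $(I,J,\beta,Z)$ can distinguish the models only if $u,v$ are the first two variables outside $I$. When run on $\mathcal S$, the strategy must perform such an experiment for every pair, and these experiments are distinct. ∎

**Theorem 15.** *Given two SMCMs and $M$, deciding whether some experiment gives them different independence models is NP-complete, even for $M=V$. Deciding whether they differ in some independence or comparison takes polynomial time.*

**Proof.** The second claim follows from Theorem 13. For the first, an experiment and a triple form a certificate.

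For hardness, we use the NP-complete problem of deciding whether an undirected graph $B$ has an induced path from $s$ to $t$ through a third vertex $v$ (Bienstock, 1991; see Haas and Hoffmann, 2006). Order the vertices of $B$ so that $s,t$ come last, in this order. Let $\mathcal S(B)$ have all forward directed edges, the edges of $B$ as bi-directed edges, and one more vertex $W$ with the single edge $W\to s$.

As in the previous proof, augmented edges that avoid $W$ do not depend on $B$. If $s$ is unmanipulated and lies in the ancestral set, the neighbors of $W$ are all vertices up to $s$, together with $t$ exactly when $t$ is in the district of $s$. Otherwise $W$ is isolated.

So the independence model of experiment $J$ depends on $B$ only through whether $B-J$ has a path from $s$ to $t$. It also reveals whether there is such a path, through the test of $W$ and $t$ given all other variables.

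Let $B'$ be $B$ with the edges at $v$ deleted. Then some experiment distinguishes $\mathcal S(B)$ from $\mathcal S(B')$ exactly when, for some $J$, the vertices $s,t$ are connected in $B-J$ but not in $B'-J$. In that case a shortest path from $s$ to $t$ in $B-J$ is induced and contains $v$. Conversely, given such an induced path, take $J$ to be its complement. ∎

## 6. Conclusions and Future Work

In acyclic models with latent confounders and $m$ manipulable variables, testing each experiment separately can require exponentially many experiments to decide whether one variable causes another. Under comparison-faithfulness, quadratically many experiments yield every independence and comparison that any experiment could yield. The choice between merging per-experiment results and comparing the data sets therefore changes the worst-case cost of discovery exponentially.

The pair design manipulates almost all of $M$ at once and measures every variable. The proof of Theorem 14 shows that experiments on $m-2$ variables are sometimes unavoidable, but smaller designs may exist for restricted graphs. Like FCI, Algorithm 1 may run exponentially many tests, and we have not studied its sample complexity. The best constant in the exponent of Theorem 9 lies between $1/6$ and $1$ and remains open.

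## Appendix A.

### Proof of Lemma 5

Call a vertex **present** if it lies in $A\setminus J$. Within $A$, only present vertices have parents or bi-directed edges.

The hub vertices of $A$ lie in one public district, because $A$ contains an initial segment of the spine and each $q$ is joined to its parent. The only bi-directed edges between the hub and the rest of $A$ are crossing edges at $q$'s.

**Claim.** *Let $u$ be a present rail vertex of level $j$, with public district $E$ and district $D$. Suppose $E$ contains no hub vertex. Then $E$ lies in the rail of $u$. If moreover $E\ne D$, then:*

*(a) in each stage $i\le j$, all present vertices have the same bit $b_i$;*

*(b) $\mathrm{cl}(E)$ contains the core, all rungs before the rung of $u$, and $q_i^{b_i}$ for each stage $i\le j$.*

Suppose $E$ contains a rail vertex of stage $i$ and bit $b$. Its parent $q_i^b$ is present. A present vertex of stage $i$ with the other bit would be joined to both, and would put $q_i^b$ in $E$. So there is no such vertex. It follows that $E$ uses no crossing edge and stays in one rail.

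If $E\neq D$, then $E$ contains an end of a secret edge, which must be the vertex of level 0. The lower vertices of the rail are ancestors of this vertex and cannot be manipulated, so they lie in $E$ too. Thus $E$ meets every level up to $j$. This gives (a), and listing the parents of $E$ gives (b). The claim is proved.

**Parts 1 and 2.** Apply the claim to $u=s$, assuming that its public district $E$ has no hub vertex. If $E=D$, then $D$ contains no hub vertex and misses $R_k$. Otherwise (a) holds in every stage. No crossing edge then has both ends present, so $D$ contains no hub vertex. This proves part 1.

If $D$ also meets $R_k$, a bi-directed path from $s$ to $R_k$ must descend the first rail to $p_0$, follow all secret edges to $r_0$, and climb the second rail. So $b_i=a_i$, and $z_i^{a_i},p_i^{a_i},r_i^{a_i}$ are present for every $i$. By (b), $M\subseteq A$. The manipulable vertices with the other bit are not present, so they lie in $J$. Hence $J=I_a$.

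**Part 3.** Let $v$ be the last vertex of $D$. We may assume $D\ne D_0$, so $D$ contains a secret edge. There are three cases.

*Case 1: $v$ is in the core.* Since $D$ contains some $g_j$, the vertex $v$ is not a $z$, and so lies in a collector. Only the head of that collector has bi-directed edges leaving it. Hence $v$ is the head.

Consider the block of the corresponding interval. Every bi-directed edge that leaves it ends at a $q$, a rail vertex, or the head of a longer interval. All of these come after $v$, so $D$ lies in the block. The block contains the parents of its members, so it contains $\mathrm{cl}(D)$. Finally, $D_0$ contains the whole collector, and so $\mathrm{cl}(D_0)$ contains the whole block.

*Case 2: $v$ is not in the core, and $D_0$ contains a hub vertex.* Then $D_0$ contains all hub vertices of $A$. Let $L$ be the set of core and rail vertices that precede $v$ and do not share a rung with it. We first show $L\subseteq\mathrm{cl}(D_0)$.

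If $v$ is a hub vertex, the spine vertices among its ancestors collect all of $L$. Otherwise $v$ is a rail vertex. Its level $j$ is at least 1, because $D_0$ must contain a $q$.

- If $j\le k$, the spine vertices that are ancestors of its parent $q_j^b$ collect the core and all levels below $j$. The rest of $L$ consists of parents of $v$.
- If $j=k+1$, then $D_0$ contains a vertex of level $k$ in the same rail. The previous argument covers everything before the rung of that vertex. The two remaining rungs are parents of $v$.

Now let $u\in D\setminus D_0$. It is not a hub vertex. It does not share a rung with $v$, since a crossing edge would then join them. By part 1, it is not $s$. So $u\in L$, and each parent of $u$ is in $L$ or is a hub vertex of $A$. Hence $\mathrm{cl}(D)\subseteq\mathrm{cl}(D_0)$.

*Case 3: $v$ is a rail vertex of level $j$, and $D_0$ contains no hub vertex.* Apply the claim to $v$. No crossing edge of a stage $i\le j$ has both ends present, and the $q$'s of higher stages come after $v$. So $D$ contains no hub vertex.

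By (a), $D$ consists of $v$, core vertices, and vertices of earlier rungs, and its rail vertices in stage $i$ have bit $b_i$. By (b), $\mathrm{cl}(D)\subseteq\mathrm{cl}(D_0)\cup\{W\}$. The closures can therefore differ only if $s\in D\setminus D_0$. Then $v$ comes after $s$, so $v=X$. This is the stated exception. ∎

### Proof of Lemma 6

We compare augmented graphs and use Proposition 1. Secret edges do not change which sets are ancestral. Let $J\ne I_a$, and let $A$ be ancestral.

If $Y\notin A$, the exception in Lemma 5(3) cannot occur. A district containing $s$ and $X$ meets $R_k$, and Lemma 5(2) then applies. So the augmented graph is the same in $\mathcal S_{a,\tau}$ and $\mathcal G_\tau$, and it does not depend on $\tau$.

If $Y\in A$, the whole spine is in $A$, and the closure of the district of $Y$ contains $A\setminus\{W\}$. The augmented graph is therefore complete on $A\setminus\{W\}$. The neighbors of $W$ are the other vertices in the closure of the district of $s$.

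Let $\Delta$ and $\Delta_0$ be the district and the public district of $s$ in the ancestral set $A\setminus\{X,Y\}$.

- If $\Delta_0$ contains a hub vertex, then $s$ is in the district of $Y$, and the augmented graph of $A$ is complete.
- Otherwise, by Lemma 5, $\Delta$ contains no hub vertex, misses $R_k$, and has closure $\mathrm{cl}(\Delta_0)$. So $\Delta$ is also the district of $s$ in $A$. The neighbors of $W$ are $\mathrm{cl}(\Delta_0)\setminus\{W\}$, and they include neither $X$ nor $Y$.

The same description holds in $\mathcal G_\tau$ for every $J$, because a public district of $s$ without hub vertices lies in the first rail. The description involves neither $a$ nor $\tau$.

It remains to compare the ancestral sets that a triple generates under the two types. They differ only if the triple involves $Y$ but not $X$. They then differ only by $X$, since the parents of $X$ are ancestors of $Y$ through the spine. In both cases above the neighbors of $X$ form a clique. Removing $X$ therefore changes no separation among the other vertices. ∎

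### Proof of Lemma 7

Work in experiment $I_a$. Let $K$ consist of the core, all rail vertices except $X$, and the vertices $q_j^{a_j}$. Every vertex of $K\cup\{W\}$ is an ancestor of $X$. The vertices $q_j^{1-a_j}$ have no children.

Call an ancestral set **critical** if it contains $X$ and no $q_j^{1-a_j}$. If $A$ is not critical, then either $X\notin A$ or $s$ is publicly joined to the hub. The proof of Lemma 6 used $J\neq I_a$ only to keep $X$ from joining a district of $s$ without hub vertices. So a non-critical set has the same augmented graph in $\mathcal S_{a,\tau}$ and $\mathcal G_\tau$.

Let $A$ be critical. In $A\setminus\{Y\}$, the public districts of $s$ and $X$ have closures $K\cup\{W\}$ and $K\cup\{X\}$. The secret edges merge them, together with the unmanipulated core vertices, into one district $D_a$ with closure $K\cup\{W,X\}$. If $Y\in A$, the augmented graph is complete on $A\setminus\{W\}$, and an edge $X\leftrightarrow Y$ joins $D_a$ to the hub.

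Hence only the augmented edges at $W$ differ between $\mathcal S_{a,\tau}$ and $\mathcal G_\tau$. The neighbors of $W$ are
$$\begin{cases}K&\text{in }\mathcal G_\tau,\\ A\setminus\{W\}&\text{in }\mathcal S_{a,\leftrightarrow}\text{, if }Y\in A,\\ K\cup\{X\}&\text{in }\mathcal S_{a,\tau}\text{ otherwise.}\end{cases}\tag{1}$$

*Type $\to$.* By (1), $K\cup\{X\}$ separates $W$ and $Y$, and no subset of $K$ does. By (F1), $X$ is an ancestor of $W$ or of $Y$ in $\mathcal S'^{I_a}$. Moreover, $W$ and $z_1^0$ are separated by $\emptyset$ and connected given $X$. By (F2), $X$ is not an ancestor of $W$. So $X$ is an ancestor of $Y$ in $\mathcal S'^{I_a}$, and hence in $\mathcal S'$.

*Type $\leftrightarrow$.* The ancestors of $\{W,Y\}\cup K$ exclude $X$, and in their augmented graph the neighbors of $W$ are $K$. So $K$ separates $W$ and $Y$. By (1), $K\cup\{X\}$ does not. By (F2), $X$ is not an ancestor of $Y$ in $\mathcal S'^{I_a}$.

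A directed path from $X$ to $Y$ in $\mathcal S'$ would therefore pass through some $u\in I_a$. But $u$ is manipulated and is connected to $X$ given $\emptyset$, so $u$ is an ancestor of $X$ in $\mathcal S'$. This would create a directed cycle. ∎

### Proof of Lemma 8

Each variable $v$ is a pair of signs $(v',v'')$.

**The reference model.** Delete the edge between $X$ and $Y$ from $\mathcal G_\tau$, and put a binary latent variable on every bi-directed edge. This network generates the first signs. Add a hidden sign $\xi$ with children $Y'$ and $X''$. By Meek's theorem, we can choose positive tables, and randomization distributions for the first signs, such that this network is faithful in every experiment. All second signs other than $X''$ are independent and fair, also when manipulated.

Let $Q^J$ be the resulting distributions, and let $\rho$ be the joint law of $(X'',\xi)$. This model parametrizes both types. For $\leftrightarrow$, the sign $\xi$ is the latent cause of $X$ and $Y$. For $\to$, we draw $X''$ from its marginal, and the mechanism of $Y$ draws $\xi$ from $\rho(\xi\mid X'')$.

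We check that the model is faithful to $\mathcal G_\leftrightarrow$, and hence to both types. Its independences are those of the graph in which $X$ is divided into $X'$, which keeps the rail edges, and $X''$, whose only edge is $X''\leftrightarrow Y$.

For a triple that does not involve $X$, neither part lies in the ancestral set. For a triple that does, contract $X'$ and $X''$ in the augmented graph. If $Y$ is absent, $X''$ was isolated. If $Y$ is present, the contracted graph is complete off $W$, and $W$ has the neighbors described in the proof of Lemma 6. In every case we obtain the augmented graph of $\mathcal G_\leftrightarrow$.

**The perturbation.** Fix $a$ and $\tau$. We change only the mechanisms of the second signs. Let $\mathcal T$ be a spanning tree of the district $D_a$ from the previous proof. Add independent, uniform latent variables:

- on each edge $e$ of $\mathcal T$, a sign $\varepsilon_e$ and a vector $\lambda_e\in\{\pm1\}^{I_a}$;
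- for each $u\in I_a$ of stage $j$, a sign $\ell_u$ on the crossing edge between $u$ and $h(u):=p_j^{a_j}$.

Give each $u\in I_a$ the mechanism $\Pr(u''\mid\ell_u)=\frac12(1+\frac12\ell_uu'')$.

For $v\in D_a$, define $f_v$ as follows. Suppose that the vectors on the tree edges at $v$ have a common value $\lambda$, and that $\lambda(u)=u''$ for every parent $u\in I_a$ of $v$. Then
$$f_v=\prod_{e\in\mathcal T,\ e\ni v}\varepsilon_e\ \prod_{u:\,h(u)=v}\big(1-2\ell_u\lambda(u)\big),$$
multiplied by $W''$ when $v=s$. Otherwise $f_v=0$.

Add $\eta\,v''f_v$ to the conditional probability of $v''$. For small $\eta>0$, this is a positive parametrization of $\mathcal S_{a,\tau}$.

**Its distributions.** In experiment $J$, expand the product of the tables according to the set $U\subseteq D_a\setminus J$ of vertices that contribute the added term. The empty set contributes $Q^J$.

If $U$ is a nonempty proper subset of $D_a$, some tree edge has exactly one end in $U$. Averaging over its sign gives zero.

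The term $U=D_a$ occurs only if $J\subseteq I_a$. In this term all the $\lambda_e$ must agree. They must also satisfy $\lambda(u)=u''$ for all $u\in I_a$, because each such $u$ is a parent of a vertex in $D_a$. Averaging over $\ell_u$ then gives the factor
$$\mathbb E\big[(1+\tfrac12\ell_uu'')(1-2\ell_uu'')\big]=0\quad\text{if }u\notin J,\qquad \mathbb E\big[1-2\ell_uu''\big]=1\quad\text{if }u\in J.$$
So $P^J=Q^J$ for $J\ne I_a$. By Lemma 6, these distributions are faithful to $\mathcal S_{a,\tau}^J$.

In experiment $I_a$, the second signs other than $X''$ remain independent and fair. Given them, $X''$ takes the value $x$ with probability
$$\rho(x)+\delta\sigma W''x\quad(\text{type}\to),\qquad\rho(x\mid\xi)+\delta\sigma W''x\quad(\text{type}\leftrightarrow,\text{ given also }\xi).\tag{2}$$
Here $\sigma=\prod_{v\in D_a\setminus\{X\}}v''$, and $\delta>0$ tends to zero with $\eta$. The first signs depend on the second signs only through $\xi$.

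**Faithfulness in the key experiment.** For small $\eta$, all dependences of $Q^{I_a}$ persist. It remains to treat a triple with conditioning set $Z$ that is connected in $\mathcal S_{a,\tau}^{I_a}$ and separated in $\mathcal G_\tau^{I_a}$. Its ancestral set is critical, and we use (1).

The neighbors of $W$ form a clique, so a path can skip $W$ unless it ends there. Hence the triple is $(W,\beta,Z)$ for some $\beta$. Every new neighbor of $W$ is already adjacent to all of $K$ in the augmented graph of $\mathcal G_\tau$, so $K\subseteq Z$. In particular, $Z$ determines $\sigma$. Two possibilities remain.

*(i) $\beta=X$.* Conditioning on first signs multiplies the law of $(W'',X'',\xi)$ by a positive function of $\xi$. For type $\to$, this leaves the odds ratio of $W''$ and $X''$ unchanged, and by (2) it differs from 1. For type $\leftrightarrow$, the probability of $X''=x$ given $W''$ remains a function of $x$ plus $\delta\sigma W''x$. In both cases $W$ and $X$ are dependent given $Z$.

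*(ii) $\beta$ is $Y$ or a spine vertex, and $Y\in Z\cup\{\beta\}$.* Here $X\notin Z$ for type $\to$, and $X\in Z$ for type $\leftrightarrow$. Since $X''$ and $\xi$ are dependent under $\rho$, formula (2) makes $W''$ and $\xi$ dependent given every value of $Z$.

In the reference network, $\xi$ and $\beta'$ lie in the closure of the district of $Y'$. They are therefore dependent given some value of $Z$. Finally, $W''$ and $\beta'$ are independent given $\xi$ and $Z$. As $\xi$ is binary,
$$\mathrm{Cov}(W'',\beta'\mid Z)=\frac{\mathrm{Cov}(W'',\xi\mid Z)\,\mathrm{Cov}(\xi,\beta'\mid Z)}{\mathrm{Var}(\xi\mid Z)},$$
which is nonzero at that value. ∎

### Proof of Lemma 11

Fix a conditioning set $Z$ and let $C=Z\cap N$. For vertices $\alpha,\beta\notin C$ of $\hat{\mathcal S}$, write $\alpha\sim_C\beta$ if they are joined by a nonempty walk that is connecting given $C$ and has its interior in $N$.

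For $\alpha\ne\beta$,
$$\alpha\sim_C\beta\iff\alpha\text{ and }\beta\text{ are m-connected in }\hat{\mathcal S}\text{ given }C\cup(M^+\setminus\{\alpha,\beta\}).\tag{3}$$
Indeed, a connecting walk can be shortened so that it does not revisit its ends. It then contains no other port. A source would be a conditioned non-collider, and a sink an unconditioned collider.

Also, $u^+\sim_Cu^+$ holds exactly when $u^+$ has a directed path to $C$. This is the case exactly when $u^+$ is m-connected to some vertex of $C$ given $\emptyset$.

Now cut a connecting walk of $\mathcal S^I$ at every visit to $M$. Each piece is a walk of $\hat{\mathcal S}$ that witnesses an instance of $\sim_C$. The pieces obey three rules:

- No piece ends at $u^-$ for $u\in I$.
- At a cut vertex $u\in Z$, both pieces use $u^-$.
- At a cut vertex $u\notin Z$, at least one piece uses $u^+$.

Conversely, pieces that obey these rules concatenate to a connecting walk. A piece from $u^-$ to $u^-$ can be deleted without violating the rules. All other instances of $\sim_C$ are determined by the queries above. Hence m-connection in $\mathcal S^I$ is a reachability problem on the $2m$ ports and the two ends.

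For a comparison, a connecting walk from $F$ need not return to $F$. Its first edge acts as a piece that ends at $u^-$, for some $u\in J\setminus I$. The same search then applies. ∎

### Proof of Lemma 12

A walk without colliders from $u^+$ to $u^-$ is directed, and would give a cycle in $\mathcal S$. So $\emptyset$ separates these ports.

For the other pairs, apply the three rules of the previous proof, stopping each walk at its first visit to its last vertex. The tests in the three rows of the table are entailed exactly when, respectively,
$$\alpha\not\sim_C\beta;\qquad u^-\not\sim_C\beta;\qquad u^-\not\sim_Cv^-\ \text{ and }\ u^-\not\sim_Cv^+.$$
Together with (3), this proves part 1.

For part 2, let $\alpha,\beta$ be separable, and take $C=(N\cap\mathrm{An}(\alpha,\beta))\setminus\{\alpha,\beta\}$ in $\hat{\mathcal S}$. By (F1), the pair is separated by its other ancestors. These lie in $C\cup M^+$, because a sink is an ancestor only of itself. Conditioning on further sources cannot open a walk. So $\alpha\not\sim_C\beta$, which settles the first two rows.

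For the third row, name the variables so that $v$ is not an ancestor of $u$ in $\mathcal S$. A walk witnessing $v^+\sim_Cu^-$ follows directed edges from $v^+$ until it reaches $C$ or $u^-$. Then $v^+$ is an ancestor of $u^-$ or of $v^-$. The first contradicts the choice of names, and the second contradicts acyclicity. So the test is entailed. ∎
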